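\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}
\title{Allocating Bi-valued Chores with Sparse Bids:\\
Achieving EFX and Balanced Workloads Simultaneously}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $m$ chores are assigned to $n$ agents, and that bidding on a chore lowers an agent's cost for it from one value to another.
If bids make chores free, EFX allocations exist.
If the lower cost is positive, existence is an open problem for five or more agents.
We solve this problem when the bids are sparse.
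If every chore receives at most $n^{1/4}/32$ bids, then an EFX allocation exists and can be computed in polynomial time.
The number of chores and the number of bids per agent are unrestricted, and each agent may have her own pair of costs.
The same holds if every chore receives, and every agent places, at most $\sqrt n/10$ bids.
When $m\ge 2n$, the allocation is also balanced (bundle sizes differ by at most one) and is EFX for all cost pairs at once.
For balanced allocations the second bound is optimal up to a factor $O(\sqrt{\log n})$.
Existence of EFX allocations for arbitrary bids remains open.
\end{abstract}

\section{Introduction}

In the fair allocation of chores, a set $M$ of $m$ indivisible tasks must be divided among a set $N$ of $n$ agents, each with an additive cost function.
Envy cannot always be avoided.
One of the strongest relaxations is envy-freeness up to any item (EFX)~\cite{CKMPSW}: after dropping any one of her chores, an agent should not prefer another bundle to her own.

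\paragraph{EFX Allocations for Chores.}
He and Tao~\cite{HT} showed that EFX allocations may fail to exist for every $n\ge4$, even when costs take only three values.
On the positive side, they exist when $m\le 2n$~\cite{KMS}, when all agents rank the chores identically~\cite{ALMWZ}, when there are two types of chores~\cite{ALRS}, and when costs are binary~\cite{TWYZ}.
Lin, Wu and Zhou~\cite{LWZ} extended the binary case to restricted additive costs.
In their model reviewers bid on papers, and a bid reduces the cost of a paper to zero.

\paragraph{Bi-valued Functions.}
A paper takes some effort even for a reviewer who asked for it.
The simplest model of this has two costs, a lower one for the chores an agent bids on and a higher one for the rest.
Whether such \emph{bi-valued} instances admit EFX allocations is the first open problem of~\cite{LWZ}.
By the counterexample of~\cite{HT}, two is the only number of cost values for which existence is undecided.
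The answer is positive for three agents~\cite{ZW,GMQ,KMS}, for four agents with a common pair of costs~\cite{HT}, and when the ratio of the two costs is at most $2$~\cite{LWZbi,HT}.
For arbitrary $n$ and costs $\{\epsilon,1\}$, a $(2-\epsilon)$-approximation is known~\cite{LWZbi}.

\paragraph{Sparse Bids and Balanced Workloads.}
On a large review platform, a paper interests only a small part of the reviewer pool, although one reviewer may bid on many papers.
We study this regime.
Such a platform also sees the bids but not the costs, and wants all reviewers to get nearly the same number of papers.
We therefore ask for a single allocation that is balanced and is EFX whatever the costs are.

\subsection{Discussion on Existing Algorithms}

The algorithm of~\cite{LWZ} first partitions the chores without bids.
Each agent then adds all her remaining bid chores to her favorite bundle.
Table~\ref{tab:hard} shows what goes wrong when these chores are not free.

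\begin{table}[h!]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Agent} & $e_1,e_2,e_3$ & $f_1,f_2,f_3$ & $g_1,g_2,g_3$\\
\midrule
1, 2 & $1$ & $\epsilon$ & $1$\\
3, 4 & $1$ & $1$ & $\epsilon$\\
\bottomrule
\end{tabular}
\caption{An instance from~\cite{HT}, where $\epsilon>0$ is small.}\label{tab:hard}
\end{table}

Run as if $\epsilon=0$, the algorithm gives a bundle such as $\{e_1,g_1,g_2,g_3\}$ to agent 3 or 4, and $\{e_2\}$ to another agent.
This violates EFX for every $\epsilon>0$.
In contrast, the allocation
\[
\{e_1,f_1\},\quad \{e_2,f_2\},\quad \{e_3,g_1\},\quad \{f_3,g_2,g_3\}
\]
is EFX for every $\epsilon\in[0,1]$.
The reason is the following fact, proved in Lemma~\ref{lem:content}.

\begin{observation}
A balanced allocation that is EFX for costs $\{0,1\}$ remains EFX for every pair of costs.
\end{observation}

Such allocations need not exist.
Take two agents and four chores, three of which receive both bids.
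In a balanced allocation one agent holds the fourth chore together with a bid chore, and she violates EFX.
The difficulty is that an agent who holds a bid chore can tolerate almost no envy.

\begin{observation}
Giving an agent a bid chore strengthens her fairness requirement.
It helps to keep further bid chores in reserve for her.
\end{observation}

\subsection{Our Results}

We call an instance \emph{sparse} if, for some integer $d\ge1$, every chore receives at most $d$ bids and at least one of the following holds:
\begin{itemize}
\item[(S1)] $n\ge 10^6d^4$;
\item[(S2)] $n\ge 100d^2$, and every agent places at most $n/(100d)$ bids.
\end{itemize}
The two bounds in the abstract are special cases. We have not optimized the constants.

\medskip
\noindent{\bf Main Result} (Theorems~\ref{thm:main} and~\ref{thm:efx}){\bf.}
{\em Every sparse bi-valued instance admits an EFX allocation, computable in polynomial time, even if each agent has her own pair of costs.
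If $m\ge2n$, the allocation is balanced and depends only on the bids.}
\medskip

EFX allocations continue to exist if we add any number of chores that receive at least $n-1$ bids.
In the other direction, Theorem~\ref{thm:lower} shows that balanced EFX allocations can fail to exist when chores and agents have up to $7\sqrt{n\ln n}$ bids each.
So when a single bound is placed on both sides, the threshold for balanced EFX is $\sqrt n$, up to a factor $O(\sqrt{\log n})$.

To our knowledge, no exact EFX guarantee for arbitrary $m$ and arbitrary cost ratios had been published under either condition, even for $d=2$.
Our theorem does not settle the bi-valued problem in full.
It needs many agents, and so it complements the four-agent theorem of~\cite{HT} without implying it.

The algorithm sets aside at most $3n$ chores and allocates envy-free rounds until fewer than $5n$ chores remain.
For the remainder, we try to place any two chores with a common bidder in different bundles.
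This is impossible for agents with many bids, so we give them bundles consisting only of bid chores.
Other agents may envy these bundles and need bid chores in turn, which can start a cascade.
Our main lemma (Lemma~\ref{lem:seed}) stops the cascade after one step: every affected agent is compensated with a subset of a block from a family that has already been accounted for.

\subsection{Other Related Works}

\paragraph{Approximate EFX Allocations.}
For general additive costs, $2$-EFX allocations exist~\cite{GM}, and $(3+\epsilon)$-EFX allocations can be computed in polynomial time~\cite{QFLLC,Mur}.
For bi-valued costs, exact EFX is incompatible with Pareto optimality when $n\ge4$~\cite{HT}.

\paragraph{Techniques.}
Several of our tools are standard.
Splitting agents along Hall violators underlies envy-free matchings~\cite{AS}.
Repeatedly deleting the neighborhood of a violator is the method of Gan, Suksompong and Voudouris~\cite{GSV} for house allocation.
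The reserve is in the spirit of the absorbing method~\cite{RRS}, and the last phase is a switching argument as in graph packing~\cite{SS}.
The insertion step in Section~\ref{sec:ext} uses top-trading envy cycles~\cite{BSV}; He and Tao~\cite{HT} prove such an insertion step for four agents.

\section{Preliminary}

Each agent $i\in N$ has a set $E_i\subseteq M$ of chores that she bids on, and two numbers $0\le a_i\le b_i$.
Chores in $E_i$ are \emph{easy} for her and cost $a_i$.
All other chores are \emph{hard} for her and cost $b_i$.
For $P\subseteq N$ let $E(P)=\bigcup_{i\in P}E_i$.
For $X\subseteq M$ let $\ell_i(X)=|X\cap E_i|$ and $h_i(X)=|X\setminus E_i|$, so that
\begin{equation}\label{eq:cost}
c_i(X)=a_i|X|+(b_i-a_i)\,h_i(X).
\end{equation}
We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$.
An allocation $\bX=(X_1,\dots,X_n)$ is an ordered partition of $M$.

\begin{definition}[EFX]
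An allocation $\bX$ is EFX if $c_i(X_i-e)\le c_i(X_j)$ for all $i,j\in N$ and all $e\in X_i$.
\end{definition}

\begin{definition}[Balanced]
An allocation $\bX$ is balanced if $|X_i|\le|X_j|+1$ for all $i,j\in N$.
\end{definition}

\begin{definition}[Content]
Agent $i$ is content with $\bX$ if either
\begin{itemize}
\item $h_i(X_i)\le h_i(X_j)$ for all $j$; or
\item $\ell_i(X_i)=0$ and $h_i(X_i)-1\le h_i(X_j)$ for all $j$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:content}
A balanced allocation with which every agent is content is EFX for all cost pairs $(a_i,b_i)_{i\in N}$.
\end{lemma}
\begin{proof}
Let $e\in X_i$. Balance gives $|X_i-e|\le|X_j|$, and both cases of the definition give $h_i(X_i-e)\le h_i(X_j)$. Now apply~\eqref{eq:cost}.
\end{proof}

We use Hall's theorem in the following form.

\begin{lemma}\label{lem:hall}
Given $P\subseteq N$, $R\subseteq M$ and $q\in\{1,2,3\}$, we can compute in polynomial time a partition $P=P^0\cup P^1$ with $|E(P^0)\cap R|\le q|P^0|$, together with pairwise disjoint $q$-element sets
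\[
T_i\subseteq (E_i\cap R)\setminus E(P^0)\qquad(i\in P^1).
\]
\end{lemma}
\begin{proof}
Start with $P^0=\emptyset$ and $P^1=P$.
If the sets $T_i$ do not exist, Hall's theorem gives a nonempty $V\subseteq P^1$ with $|(E(V)\cap R)\setminus E(P^0)|<q|V|$.
Move $V$ to $P^0$, which preserves the inequality, and repeat.
There are at most $n+1$ matching computations.
\end{proof}

\section{Balanced EFX Allocations}

This section proves our main theorem.

\begin{theorem}\label{thm:main}
For every sparse instance with $m\ge2n$, we can compute in polynomial time, from the bids alone, a balanced allocation that is EFX for all cost pairs $(a_i,b_i)_{i\in N}$.
\end{theorem}

Both (S1) and (S2) imply $n\ge100d^2$. Throughout, let $\Delta=n/(100d)$.

\subsection{Description of the Algorithm}

\paragraph{Phase 1: Reduce to a small core.}
We reserve easy chores, and allocate the other chores in rounds of one chore per agent.
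We stop when the set $K$ of unallocated chores, called the \emph{core}, has size below $5n$.
Write $|K|=kn+s$ with $0\le s<n$.

\paragraph{Phase 2: Build a frame.}
We choose $s$ \emph{large} agents, who will receive $k+1$ chores of $K$.
The other agents are \emph{small} and will receive $k$.
We denote the target size of agent $i$ by $z_i$, and call her bundle large or small accordingly.
We then fix a part $F_i$ of each bundle.
This takes care of the agents with many easy chores and of the difference between the two sizes.

\paragraph{Phase 3: Compute the final allocation.}
We fill the remaining positions, and exchange chores until every agent is content.

\subsection{Reduction to the Core}

Apply Lemma~\ref{lem:hall} to $(N,M,3)$.
This gives a partition $N=N^0\cup N^1$ and a \emph{triple} $T_i$ of easy chores for each $i\in N^1$.
No chore of a triple is easy for an agent of $N^0$.
The \emph{reserved} chores are those in $E(N^0)$ and those in the triples. There are at most $3n$ of them.

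While at least $5n$ chores are unallocated, perform the following round.
Let $R$ be the set of unallocated, unreserved chores, so $|R|\ge2n$.
Apply Lemma~\ref{lem:hall} to $(N,R,1)$, obtaining $P^0$ and $P^1$, and give each agent of $P^1$ her easy chore.
At least $2n-|P^0|-|P^1|=n$ chores of $R$ are unused and lie outside $E(P^0)$.
Give one of them to each agent of $P^0$.

In each round, an agent either receives an easy chore or finds all $n$ chores of the round hard.
Let $L_i$ be the set that agent $i$ receives in Phase 1. These sets have equal size, and
\begin{equation}\label{eq:rounds}
h_i(L_i)\le h_i(L_j)\ \text{ for all } i,j\in N,\qquad \ell_i(L_i)=0\ \text{ for all } i\in N^0.
\end{equation}
The core contains all reserved chores and satisfies $2n\le|K|<5n$. Thus $k\in\{2,3,4\}$.

For the rest of this section we replace $E_i$ by $E_i\cap K$. In particular,
\begin{equation}\label{eq:total}
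\sum_{i\in N}|E_i|<5dn.
\end{equation}

\subsection{Construction of the Frame}

Given $R\subseteq K$, call agent $i$ \emph{wide} if $|E_i\cap R|>\Delta$, and \emph{narrow} otherwise.
The next lemma gives every wide agent a full bundle of easy chores, and compensates the agents who would object.

\begin{lemma}\label{lem:seed}
Let $R\subseteq K$ and $\kappa\in\{2,3,4,5\}$.
We can compute a set $A$ of at most $n/100$ agents, containing all wide agents, and pairwise disjoint sets $F_i\subseteq E_i\cap R$ for $i\in A$, such that:
\begin{itemize}
\item[(a)] $2\le|F_i|\le\kappa$, and $|F_i|=\kappa$ if $i$ is wide;
\item[(b)] for $j\in A$, we have $\ell_i(F_j)\le|F_i|$ if $i\in A$, and $\ell_i(F_j)\le1$ if $i\notin A$;
\item[(c)] each triple contains at most one chore of $\bigcup_{j\in A}F_j$;
\item[(d)] $|E_i|>40d$ for every $i\in A$.
\end{itemize}
\end{lemma}
\begin{proof}
Under (S2) no agent is wide, and we take $A=\emptyset$. So assume (S1).

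\emph{Private pools.}
Partition $K$ into \emph{cells}: the triples, and the other chores as singletons.
Join a wide agent $u$ to each cell that meets $E_u\cap R$.
She has more than $\Delta/3$ neighbors, and a cell has at most $3d$.
Hence any $y$ wide agents have at least $y\Delta/(9d)\ge320d^2y$ neighbors.
By Hall's theorem, we can assign $320d^2$ neighboring cells to each wide agent $u$, using no cell twice.
Pick one chore of $E_u\cap R$ from each of her cells, and let $Q_u$ be the resulting set.
The sets $Q_u$ are disjoint, and their union meets each triple at most once.

\emph{Blocks.}
Fix a wide agent $u$, and let $A_u=\{i\in N:\ell_i(Q_u)>40d\}$.
Then $u\in A_u$ and $|A_u|<d|Q_u|/(40d)=8d^2$.
A \emph{block} is a $\kappa$-element set $B\subseteq Q_u$ such that $\ell_i(B)\le1$ for all $i\notin A_u$.
When a block is built greedily, each chosen chore excludes at most $40d^2$ chores of $Q_u$, including itself.
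So any set of more than $160d^2$ chores of $Q_u$ contains a block.
We can therefore find a family $\mathcal B$ of at least $160d^2/5=32d^2$ disjoint blocks.

\emph{Pruning.}
For each agent $i$, let $\tau_i=\max_{B\in\mathcal B}\ell_i(B)$, with $\tau_i=0$ if $\mathcal B$ is empty.
Every agent with $\tau_i\ge2$ lies in $A_u$.
Join each such agent to the blocks $B\in\mathcal B$ with $\ell_i(B)=\tau_i$.
If no matching covers all these agents, some set $V$ of them has fewer than $|V|$ neighbors.
Delete those neighbors from $\mathcal B$, recompute the values $\tau_i$, and repeat.

A deletion strictly decreases $\tau_i$ for every $i\in V$.
Since $\tau_i\le5$ initially, an agent belongs to $V$ at most four times.
Fewer than $32d^2$ blocks are deleted in total, so the final family is nonempty.
In particular, $\tau_u=\kappa$ at the end.
Each agent with $\tau_i\ge2$ is now matched to a block $B_i$.
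We call $B_i\cap E_i$ her \emph{offer} from $Q_u$; it has size $\tau_i$.

\emph{Combining the pools.}
Do this for every wide agent.
Let $A$ be the set of agents with at least one offer, and let $F_i$ be a largest offer of $i$.
All offers are disjoint, and (a), (c) and (d) hold by construction.
For (b), the set $F_j$ lies in a surviving block of some $Q_u$.
If $\ell_i(F_j)\ge2$, then $i$ has an offer from $Q_u$ of size at least $\ell_i(F_j)$.
So $i\in A$ and $|F_i|\ge\ell_i(F_j)$.
Finally, by~\eqref{eq:total} there are fewer than $5dn/\Delta=500d^2$ wide agents.
Hence $|A|\le4000d^4\le n/100$.
\end{proof}

A large agent needs one of two kinds of protection.
Either she holds two easy chores, or none of her easy chores lies in a small bundle.
When $s$ is small, the large agents must be chosen carefully to make this possible.

\begin{lemma}\label{lem:few}
Suppose $s<n/5$.
We can compute disjoint sets $U\subseteq N$ and $W\subseteq N^0$ with $|U|+|W|=s$, and pairwise disjoint sets $F_i\subseteq K$ of size at most two for $i\in U\cup W$, such that:
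\begin{itemize}
\item[(a)] $|E_i|\le40d$ for all $i\in U\cup W$;
\item[(b)] $\ell_i(F_i)=2$ for all $i\in U$;
\item[(c)] $E(W)=\bigcup_{j\in W}F_j$, and $\ell_i(F_j)\le1$ for all $i,j\in W$;
\item[(d)] no $F_i$ meets the triple of an agent outside $U\cup W$.
\end{itemize}
\end{lemma}
\begin{proof}
By~\eqref{eq:total}, more than $7n/8$ agents have $|E_i|\le40d$. We use only these agents.
If at least $s$ of them lie in $N^1$, let $U$ consist of $s$ such agents, give each two chores of her triple, and set $W=\emptyset$.
Otherwise more than $7n/8-s$ of them lie in $N^0$.
From now on we use only those agents and their easy chores, so (d) is automatic.

Greedily give disjoint pairs of easy chores to distinct agents.
If $s$ agents get a pair, we are done with $W=\emptyset$.
Otherwise the pairs cover a set $C$ of fewer than $2s$ chores, and each agent without a pair has at most one easy chore outside $C$.
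Fewer than $n/8$ agents have more than $16sd/n$ easy chores in $C$.
So there is a set $P$ of more than $3n/4-2s>3s/2$ agents with
\begin{equation}\label{eq:low}
|E_i|\le1+16sd/n\qquad(i\in P).
\end{equation}
We now discard the greedy pairs.

Start with $W=\emptyset$. We maintain $|W|\le s$ and $|E(W)|\le2|W|$.
While $|W|\le s/2$, apply Lemma~\ref{lem:hall} to any $s$ agents of $P\setminus W$, with $R=K$ and $q=2$.
If all of them receive pairs, let them form $U$, reset $W=\emptyset$, and stop.
Otherwise we obtain a nonempty set $V$ of at most $s$ agents with $|E(V)|\le2|V|$.
Replace $W$ by $V$ if $|V|>s/2$, and by $W\cup V$ if not.
Both inequalities are preserved and $|W|$ grows.

Suppose we reach $|W|>s/2$.
Apply Lemma~\ref{lem:hall} to $s-|W|$ further agents of $P$, with $R=K\setminus E(W)$ and $q=2$.
Let $U$ be those who receive pairs, and add the others to $W$.
We still have $|E(W)|\le2|W|$, and the pairs of $U$ avoid $E(W)$.

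It remains to distribute $E(W)$.
Pad it to size $2|W|$ with dummy chores that are hard for everyone.
Join two chores if no agent of $W$ finds both easy.
By~\eqref{eq:low}, each chore is nonadjacent to at most $16sd^2/n\le s/2<|W|$ other chores.
The graph has $2|W|$ vertices and minimum degree at least $|W|$, so it has a perfect matching by Dirac's theorem (trivially if $|W|=1$).
Give one matched pair to each agent of $W$, and remove the dummies.
\end{proof}

We now define the frame. It divides the agents into four groups $A,U,W,S$.
Agents in $U\cup W$ are large, agents in $S$ are small, and all agents in $A$ have the same target size.

\paragraph{Case 1: $s<n/5$.}
Obtain $U$, $W$ and their sets $F_i$ from Lemma~\ref{lem:few}.
Apply Lemma~\ref{lem:seed} with $R=K\setminus\bigcup_{i\in U\cup W}F_i$ and $\kappa=k$.
By Lemma~\ref{lem:seed}(d) and Lemma~\ref{lem:few}(a), the set $A$ is disjoint from $U\cup W$.
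Its agents are small.

\paragraph{Case 2: $s\ge n/5$.}
Apply Lemma~\ref{lem:seed} with $R=K$ and $\kappa=k+1$.
The large agents are those in $A$ and any $s-|A|$ others.
Each of these others who lies in $N^1$ joins $U$ and takes two unused chores of her triple, which exist by Lemma~\ref{lem:seed}(c).
To those who lie in $N^0$, apply Lemma~\ref{lem:hall} with the chore set $K\setminus\bigcup_{j\in A}F_j$ and $q=2$.
The agents who receive pairs join $U$, with these pairs as their sets $F_i$.
The remaining ones form $W$ and have $F_i=\emptyset$.

\medskip
In both cases let $S=N\setminus(A\cup U\cup W)$.
For $i\in S\cap N^1$, let $F_i$ consist of one unused chore of her triple.
For $i\in S\cap N^0$, let $F_i=\emptyset$.
The sets $F_i$ are pairwise disjoint, and $\ell_i(F_i)\ge1$ for every $i\in N^1$.
From now on, wide and narrow refer to the set $R$ used in Lemma~\ref{lem:seed}. Define
\[
t_i=\max\{\ell_i(F_i),1\},\qquad \alpha_{ij}=t_i+z_j-z_i.
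\]
The number $\alpha_{ij}$ is how many of her easy chores agent $i$ can tolerate in bundle $j$.

\begin{lemma}\label{lem:frame}
For all $i,j\in N$ we have $\ell_i(F_j)\le\alpha_{ij}$.
Moreover, $\alpha_{ij}\ge1$ unless $i\in W$ and $j$ is small.
\end{lemma}
\begin{proof}
Suppose $i\notin W$. Then $i$ is small or $t_i\ge2$.
Hence $\alpha_{ij}\ge1$ for small $j$, and $\alpha_{ij}\ge2$ for large $j$.
If $j\notin A$, this gives $|F_j|\le\alpha_{ij}$.
If $j\in A$, we use Lemma~\ref{lem:seed}(b).
For $i\notin A$ it gives $\ell_i(F_j)\le1$, and for $i\in A$ it gives $\ell_i(F_j)\le t_i=\alpha_{ij}$.

Suppose $i\in W$. Then $\alpha_{ij}=1$ for large $j$, and $\alpha_{ij}=0$ for small $j$.
In Case 1 the claim follows from Lemma~\ref{lem:few}(c).
In Case 2, every $j\in A$ is large and satisfies $\ell_i(F_j)\le1$.
Every other nonempty $F_j$ lies in a triple or is a pair chosen outside $E(W)$.
Since $W\subseteq N^0$, we get $\ell_i(F_j)=0$.
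\end{proof}

\subsection{Fairness Guarantee}

We show that the frame can be completed without exceeding any tolerance.

\begin{lemma}\label{lem:fill}
We can compute an allocation $\bY$ of $K$ with $F_i\subseteq Y_i$, $|Y_i|=z_i$ and $\ell_i(Y_j)\le\alpha_{ij}$ for all $i,j\in N$.
\end{lemma}
\begin{proof}
Call a chore of $K$ \emph{movable} if it lies in no $F_i$. All movable chores belong to $R$.
A movable chore is \emph{confined} if it lies in $E(W)$.
In Case 1 there are no confined chores.
In Case 2 there are at most $2|W|$, and each agent of $W$ has $k+1\ge3$ empty positions.
Place the confined chores in the bundles of $W$, and fill all other positions arbitrarily.
We will always keep confined chores in large bundles.

Two distinct chores \emph{clash} if some narrow agent finds both easy.
Every chore clashes with at most $d\Delta=n/100$ chores of $R$.
A \emph{bad pair} consists of two clashing chores in the same bundle, at least one of them movable.

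Suppose a movable chore $e\in Y_j$ lies in a bad pair. We define a set of \emph{candidates} to exchange it with.
To count them, note that every agent outside $A$ holds a movable chore.
\begin{itemize}
\item In Case 1, the candidates are the movable chores in small bundles.
There are at least $n-s-|A|$.
\item In Case 2 with $j$ large, they are the movable chores in large bundles.
There are at least $s-|A|$.
\item In Case 2 with $j$ small, they are the movable chores that are not confined.
There are at least $|U|+|S|+3|W|-2|W|=n-|A|$.
\end{itemize}
So there are always at least $0.19n$ candidates.
Exchanging $e$ with a candidate keeps confined chores in large bundles.
Also, every bundle that contains a candidate is a subset of $R$.

Discard the candidates that lie in $Y_j$, those whose bundle contains a chore clashing with $e$, and those that clash with a chore of $Y_j$.
Bundles have at most five chores, so we discard at most
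\[
5+\frac{5n}{100}+\frac{5n}{100}<0.19n
\]
candidates, using $n\ge100$.
Exchange $e$ with a remaining candidate $f$.
Afterwards neither $e$ nor $f$ lies in a bad pair, and all other pairs are unaffected.
The number of bad pairs decreases, so after at most $10n$ exchanges none is left.

Now fix $i$ and $j$.
If $i$ is wide, then $t_i=z_i$ and $\alpha_{ij}=z_j$, so there is nothing to prove.
If $Y_j$ has no movable chore that is easy for $i$, Lemma~\ref{lem:frame} gives the claim.
Otherwise $i$ is narrow and $Y_j$ has such a chore, so $\ell_i(Y_j)=1$ because there is no bad pair.
If $i\in W$, this chore is confined, and so $j$ is large.
Hence $\alpha_{ij}\ge1$ by Lemma~\ref{lem:frame}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X_i=L_i\cup Y_i$. This allocation is balanced.
By Lemma~\ref{lem:fill},
\[
h_i(Y_j)=z_j-\ell_i(Y_j)\ge z_i-t_i\qquad\text{for all }i,j\in N.
\]
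If $\ell_i(Y_i)\ge1$, then $t_i\le\ell_i(Y_i)$, so $h_i(Y_j)\ge h_i(Y_i)$.
With~\eqref{eq:rounds} we get $h_i(X_i)\le h_i(X_j)$.
If $\ell_i(Y_i)=0$, then $i\in N^0$ and $t_i=1$, so $h_i(Y_j)\ge h_i(Y_i)-1$.
With~\eqref{eq:rounds} we get $\ell_i(X_i)=0$ and $h_i(X_i)-1\le h_i(X_j)$.
Thus every agent is content, and Lemma~\ref{lem:content} applies.

The algorithm never reads the costs.
It performs polynomially many matching computations, greedy steps and exchanges.
\end{proof}

\section{Extensions and Limits}\label{sec:ext}

\subsection{Few Chores and Popular Chores}

If only EFX is required, the assumption $m\ge2n$ can be dropped, and chores with very many bids can be added.
Call a chore \emph{popular} if it is easy for at least $n-1$ agents.

\begin{theorem}\label{thm:efx}
Suppose that a bi-valued instance is sparse after its popular chores are deleted.
Then an EFX allocation of all chores can be computed in polynomial time.
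\end{theorem}
\begin{proof}
First allocate the chores that are not popular.
If there are at least $2n$, use Theorem~\ref{thm:main}.
Otherwise use the theorem of Kobayashi, Mahara and Sakamoto~\cite{KMS}: for additive costs and at most $2n$ chores, an EFX allocation can be computed in polynomial time.

We insert the popular chores one at a time. Let $e$ be the next one.
Each agent points to the owner of a bundle that is cheapest for her, and to herself whenever possible.
If there is a cycle of length at least two, give each agent on it the bundle she points to.
This preserves EFX and increases the number of agents who envy nobody.
So we may assume that every path ends at such an agent.

If one of these agents finds $e$ easy, give it to her. EFX is preserved, as $e$ is a cheapest chore in her bundle.
Otherwise exactly one agent $v$ envies nobody, and $e$ is easy for all others.
Add $e$ to $X_v$. If $v$ still envies nobody, we are done.
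If not, let $j_1$ own her new cheapest bundle, and follow the earlier pointers $j_1\to\dots\to j_p\to v$.
Give $X_{j_1}$ to $v$, give $X_{j_{r+1}}$ to $j_r$ for $r<p$, and give $X_v+e$ to $j_p$.
All these agents except $j_p$ hold a cheapest bundle.
Agent $j_p$ holds her previous cheapest bundle plus an easy chore, so she satisfies EFX.
All other agents keep their bundles, and no bundle has become cheaper.
\end{proof}

\subsection{The Threshold for Balanced Allocations}

Condition (S2) holds when $n\ge100$ and all chores and agents have at most $\sqrt n/10$ bids.
We show that this cannot be improved by much.

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$, there are bids on $m=2n$ chores, with at most $7\sqrt{n\ln n}$ bids per chore and per agent, such that no balanced allocation is EFX when $b_i>2a_i$ for all $i$.
\end{theorem}
\begin{proof}
Take $n-1$ chores without bids and a set $G$ of $n+1$ further chores.
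Each agent bids on each chore of $G$ independently with probability $p=\sqrt{10\ln n/n}$.
By the Chernoff bound, with probability $1-o(1)$ every chore and every agent has at most $2p(n+1)\le7\sqrt{n\ln n}$ bids.

Suppose a balanced EFX allocation exists. All its bundles are pairs.
Let $q$ of them be subsets of $G$, so $1\le q\le(n+1)/2$.
An agent $i$ who bids on both chores of such a pair has cost $2a_i<b_i$ for it.
By EFX she holds no hard chore, so she owns one of the $q$ pairs.
Thus there are $q$ disjoint pairs in $G$ and $n-q$ agents, none of whom bids on both chores of any of these pairs.

For $n\ge5$, the probability that such a configuration exists is at most
\[
\sum_{1\le q\le(n+1)/2}(n+1)^{2q}\,n^q\,(1-p^2)^{q(n-q)}
\le\sum_{q\ge1}\left(\frac{(n+1)^2\,n}{n^4}\right)^{q}=o(1),
\]
where we used $p^2(n-q)\ge p^2(n-1)/2\ge4\ln n$.
So some choice of bids has all the required properties.
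\end{proof}

These instances do have unbalanced EFX allocations, since $m=2n$~\cite{KMS}.
However, EFX with $a_i=b_i>0$ forces balance.
So at this density no single allocation need be EFX for all cost pairs, and an algorithm has to look at the costs.

\section{Conclusion and Open Problems}

We showed that bi-valued chores with sparse bids admit EFX allocations, for any number of chores and any personal cost pairs.
When $m\ge2n$, one balanced allocation is EFX for all costs.
The main open problem is still existence for arbitrary bids and $n\ge5$.
A second problem is the largest number of bids per chore that guarantees balanced EFX when agents may bid without limit; it lies between $\Omega(n^{1/4})$ and $O(\sqrt{n\log n})$.
Finally, we do not know whether sparse bids guarantee EFX when chores have different inherent costs, as in~\cite{LWZ}, and a bid gives a fixed discount.

\end{document}
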